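\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\R}{\mathbb R}
\newcommand{\hP}{\widehat P}
\newcommand{\hE}{\widehat E}
\newcommand{\bPhi}{\overline\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Chance Constraints with Quadratic Randomness: When Do More Gaussian Mixture Components Help?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic chance constraint can be approximated by fitting a Gaussian mixture distribution (GMD) and treating the quadratic function as normal within each component. This paper determines how accurate the best $K$-component GMD can be, uniformly over constraints with at least $h$ effective degrees of freedom, when the true distribution is an $m$-dimensional Gaussian. For $h$ and $K$ up to small multiples of $m$ and $m^4$, the optimal error has order $\min\{h^{-1/2},m/\sqrt K\}$ on every fixed interval of risk levels. The two terms are the errors of a single component and of plain sampling. If $h\to\infty$, $h=o(m)$ and $K=o(m^2h)$, extra components do not even improve the leading constant, which is found explicitly. Bounding the condition numbers of the components has been proposed as a way to reduce the error. We show that a bound which binds in a fixed fraction of the directions raises the optimal error to order $\min\{1,m/\sqrt K\}$.
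\end{abstract}

\noindent\textit{Keywords:} Chance constraint, Gaussian mixture distribution, Quadratic randomness, Condition number, Lower bound

\section{Introduction}

A chance constraint limits the probability that a random inequality fails. In applications such as delta-gamma value-at-risk \citep{cui2013,zhu2020}, the inequality is $c(\xi)\le0$, where $\xi\in\R^m$ is random and
\[
c(\xi)=\tfrac12\xi^\top A\xi+a^\top\xi+a_0
\]
has coefficients that depend on the decision. The violation probability $\alpha(c)=P(c(\xi)>0)$ generally has no closed form. \citet{pang2023} fit a GMD $p=\sum_{i=1}^K\pi_ip_i$ with $p_i=\mathcal N(\mu_i,\Sigma_i)$ and replace $\alpha(c)$ by
\begin{equation}\label{eq:sur}
\alpha_p(c)=\sum_{i=1}^K\pi_i\,\Phi\left(\frac{E_{p_i}c}{\sqrt{\operatorname{Var}_{p_i}c}}\right).
\end{equation}
The resulting program can be solved by the branch-and-bound method of \citet{hu2022}. Their worst-case estimate of its cost is exponential in $K$. They justify (\ref{eq:sur}) by a central limit theorem with rate $h^{-1/2}$ for forms having $h$ comparable nonzero eigenvalues. To lower the error further, they recommend bounding the condition numbers of the $\Sigma_i$ and using more components.

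The mixture is fitted before the decision is chosen, so it has to serve many functions $c$ at once. We therefore ask: \emph{over the constraints to which the central limit theorem applies, how far can the best $K$-component GMD push the error of (\ref{eq:sur}) below the central limit rate?} \citet{pang2023} ask how many components are needed to fit a density. Our question concerns the final error $|\alpha_p(c)-\alpha(c)|$, so a mixture may misfit the density on purpose in order to cancel the error of the normal approximation. A lower bound on this error is also a lower bound on the sum of their fitness error and asymptotic approximation error, measured in violation probability.

Related work addresses other criteria. \citet{ma2024} determine how many components are needed to approximate univariate Gaussian location mixtures in various divergences. \citet{luo2024} split a Gaussian along a dominant direction and bound the error of componentwise Taylor approximations for one given output. \citet{dey2025} study formulations of linear chance constraints when the GMD is given.

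Two classical rates serve as benchmarks. The accuracy of the normal approximation on a fixed Wiener chaos is governed by the third and fourth cumulants \citep{nourdin2015}. Sample approximation \citep{luedtke2008} with $K$ points has uniform error $O(m/\sqrt K)$ over quadratic constraints, by Vapnik--Chervonenkis (VC) theory. Lower bounds for point sets, such as those of \citet{hinrichs2004}, do not apply to (\ref{eq:sur}), where one component already achieves an error that is independent of the dimension. Our upper bounds are these two standard benchmarks. The contribution is the following lower bounds, proved for a Gaussian true distribution.

$\centerdot$ No mixture improves on the order of the better benchmark. The optimal error has order $\min\{h^{-1/2},m/\sqrt K\}$, so components begin to help only when $K$ reaches order $m^2h$ (Theorem \ref{thm:order}).

$\centerdot$ Below this threshold a single component is asymptotically optimal, including the leading constant (Theorem \ref{thm:const}).

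$\centerdot$ A condition number constraint that binds in a fixed fraction of the directions removes the term $h^{-1/2}$ from the minimum. The method is then no better than sampling (Theorem \ref{thm:cond}).

Section 2 defines the error and records the upper bounds. Section 3 proves the rigidity property behind all three theorems: in a mixture that outperforms sampling, almost every component retains the full variance. Section 4 deduces the theorems, and Section 5 concludes.

\section{Uniform Error of the Asymptotic Approximation}

Throughout, $\xi$ has the law $p^*=\mathcal N(\mu,\Sigma)$, and $\Sigma$ and all $\Sigma_i$ are positive definite. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bPhi=1-\Phi$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$. The letter $C$ denotes absolute constants.

\subsection{Effective Degrees of Freedom}

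Let $c$ be a nonconstant polynomial of degree at most two. In terms of a standard Gaussian vector $z$, write $c=\frac12z^\top\Lambda z+b^\top z+\text{const}$. After a rotation, $\Lambda$ is diagonal with entries $\lambda_j$, and the cumulant generating function of $c-Ec$ is
\begin{equation}\label{eq:cgf}
s\mapsto\sum_j\left(-\frac12\ln(1-s\lambda_j)-\frac{s\lambda_j}2+\frac{s^2b_j^2}{2(1-s\lambda_j)}\right).
\end{equation}
The cumulants of orders two, three and four are
\[
\kappa_2=\sum_j\left(\tfrac12\lambda_j^2+b_j^2\right),\quad
\kappa_3=\sum_j\left(\lambda_j^3+3\lambda_jb_j^2\right),\quad
\kappa_4=\sum_j\left(3\lambda_j^4+12\lambda_j^2b_j^2\right).
\]
Define the \emph{effective degrees of freedom} of $c$ by
\begin{equation}\label{eq:dof}
h(c)=\frac{12\kappa_2^2}{\kappa_4}
=\frac{\left(\frac12\|\Lambda\|_F^2+|b|^2\right)^2}{\frac14\tr\Lambda^4+|\Lambda b|^2}\in[1,\infty].
\end{equation}
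A chi-square variable with $r$ degrees of freedom has $h(c)=r$, and an affine function has $h(c)=\infty$. Suppose $\Lambda$ has $r$ nonzero eigenvalues whose absolute values are within a factor $\varrho$ of each other. Then $h(c)\ge\kappa_2/\max_j\lambda_j^2\ge r/(2\varrho^2)$. This is the situation of Corollary 1 of \citet{pang2023}.

Fix an interval of risk levels $\mathcal I=[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2<1$. For $h\ge1$, $K\ge1$ and $q\in[1,\infty]$, put
\begin{align*}
e_h(p)&=\sup\left\{|\alpha_p(c)-\alpha(c)|:\ h(c)\ge h,\ \alpha(c)\in\mathcal I\right\},\\
\mathcal E(h,K,q)&=\inf\left\{e_h(p):\ p\text{ has at most $K$ components, }\cond(\Sigma_i)\le q\text{ for all }i\right\}.
\end{align*}
Here $\cond$ is the ratio of the largest to the smallest eigenvalue. We also set
\[
J=\{\tau:\alpha_1<\bPhi(\tau)<\alpha_2\},\qquad
L_{\mathcal I}=\tfrac12\sup_{\tau\in J}|\tau^2-1|\phi(\tau)>0.
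\]

\subsection{Errors of One Component and of Sampling}

The first bound is a one-term Edgeworth expansion.

\begin{proposition}\label{prop:edge}
If $Ec=0$, $\kappa_2=1$ and $h(c)\ge h\ge1$, then $|\kappa_3|\le3h^{-1/2}$ and
\begin{equation}\label{eq:edge}
\sup_t\left|P(c>t)-\bPhi(t)-\frac{\kappa_3}6(t^2-1)\phi(t)\right|\le\frac Ch.
\end{equation}
Consequently $e_h(p^*)\le Ch^{-1/2}$, and $e_h(p^*)\le(L_{\mathcal I}+o(1))h^{-1/2}$ as $h\to\infty$, uniformly in $m$.
\end{proposition}
\begin{proof}
The proof is given in Appendix A.
\end{proof}

\begin{proposition}\label{prop:samp}
For all $h$, $K$ and $q$, we have $\mathcal E(h,K,q)\le\min\{1,Cm/\sqrt K\}$.
\end{proposition}
\begin{proof}
Polynomials of degree at most two form a space of dimension $n\le3m^2$, and we may assume $K\ge n$. The sets $\{c>0\}$ have VC dimension at most $n$ \citep{dudley1978}. Hence the empirical measure of $K$ independent samples $\mu_1,\dots,\mu_K$ has expected uniform error at most $C\sqrt{n/K}$ on these sets \citep[Theorem 8.3.23]{vershynin2018}. Almost surely, no nonzero $c$ vanishes at $n$ of the samples. Fix a sample with this property and with error at most $C\sqrt{n/K}$.

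Normalize the coefficient vector of $c$ to unit length. The $n$th smallest of the numbers $|c(\mu_i)|$ is positive and continuous in $c$, so it is bounded away from zero. Take $\pi_i=1/K$ and $\Sigma_i=s^2I$. As $s\to0$, we have $E_{p_i}c\to c(\mu_i)$ and $\operatorname{Var}_{p_i}c\to0$ uniformly in $c$. For small $s$, the value $\alpha_p(c)$ therefore differs from the empirical probability by at most $n/K\le\sqrt{n/K}$, for every nonconstant $c$.
\end{proof}

\section{Rigidity of Mixtures That Outperform Sampling}

In this section we consider a sequence of instances $(m,p^*,h,K,p)$, where $p$ has at most $K$ components. The interval $\mathcal I$ is fixed, and all limits are along the sequence. In each instance, let $z\in\R^d$ be an affine function of $\xi$ that is standard Gaussian under $p^*$. We assume
\begin{equation}\label{eq:A}
d\to\infty,\qquad h=o(d),\qquad K=o(d^4),\qquad
\varepsilon:=e_h(p)=o\big(\min\{1,d/\sqrt K\}\big).
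\end{equation}
Let $\nu_i$ and $\Gamma_i$ be the mean and covariance of $z$ under $p_i$. Let $\iota$ be a random index that equals $i$ with probability $\pi_i$.

We use three standard facts about a function $f$ of a standard Gaussian vector \citep{blm2013,janson1997}. If $f$ is locally Lipschitz, then $\operatorname{Var}f\le E|\nabla f|^2$ (Poincar\'e). If $f$ is $L$-Lipschitz, then $P(f>Ef+t)\le e^{-t^2/(2L^2)}$ for $t>0$ (concentration). If $f$ is a polynomial of degree $k$, then $Ef^4\le9^k(Ef^2)^2$ (hypercontractivity).

\subsection{Lifting and Random Test Constraints}

Formula (\ref{eq:sur}) is the exact probability of a halfspace in a larger space. Consider the vector of all monomials of degrees one and two in $\xi$. Under $P$, it has its true law. Under $\hP$, given $\iota=i$, let it be Gaussian with the mean and covariance that it has under $p_i$. Every quadratic polynomial is an affine function of this vector, so it is a random variable under both laws, and
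\[
\alpha(c)=P(c>0),\qquad\alpha_p(c)=\hP(c>0).
\]
Put $N=d(d-1)/2$ and consider the vectors of polynomials
\[
X=z/\sqrt d,\qquad Y=(z_jz_k)_{j<k}/\sqrt N\in\R^N.
\]
Under $P$ we have $EY=0$, $EYY^\top=I/N$, and $|Y|\to1$ in probability by the law of large numbers. Under $\hP$, the vector $Y$ is no longer determined by $X$. Under both laws $Y\ne0$ almost surely.

For $w\in\R^N$, let $W$ be the symmetric $d\times d$ matrix with zero diagonal and entries $w_{jk}$ above it. The polynomial $c_w=\ip wY$ has $\Lambda=W/\sqrt N$ and $b=0$. Thus
\[
\kappa_2(c_w)=|w|^2/N,\qquad h(c_w)=4|w|^4/\tr W^4.
\]
We test $p$ on polynomials with random coefficients. The coefficients are always independent of $\iota$ and of the lifted vector, and $P$ and $\hP$ include the average over them.

\begin{lemma}\label{lem:transfer}
Fix $\sigma>0$ and $\tau\in J$, and let $h'\ge h$ with $h'\to\infty$. Let $c$ be a random quadratic polynomial whose realizations have mean zero under $p^*$. Suppose that, outside an event of probability $\vartheta\to0$, we have $h(c)\ge h'$ and $\kappa_2(c)=\sigma^2+o(1)$ uniformly. Then eventually
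\[
|\hP(c>\sigma\tau)-P(c>\sigma\tau)|\le\varepsilon+\vartheta,
\]
and both probabilities tend to $\bPhi(\tau)$.
\end{lemma}
\begin{proof}
Outside the exceptional event, (\ref{eq:edge}) gives $\alpha(c-\sigma\tau)\to\bPhi(\tau)$ uniformly. This limit is interior to $\mathcal I$. So the definition of $\varepsilon$ eventually applies to each such realization of $c-\sigma\tau$.
\end{proof}

The next lemma checks these hypotheses for Gaussian coefficients. The one after it recovers information about a whole distribution from the interval $J$. They are proved in Appendices B and C.

\begin{lemma}\label{lem:flat}
Let $v,g$ be independent standard Gaussian vectors in $\R^N$. Let $S=S(v)\succeq I$, $a\in\{0,1\}$ and $w=av+S^{1/2}g$. Outside $\{\|S\|_F^2>4N\}$ and a further event of probability $O(1/d)$,
\[
\left|\frac{|w|^2}N-a-\frac{\tr S}N\right|\le3d^{-1/4},\qquad\tr W^4\le8^4d^3.
\]
For large $d$, these inequalities imply $h(c_w)\ge d/C$.
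\end{lemma}

\begin{lemma}\label{lem:window}
Let $(U,R)$ be a sequence of random pairs with $R\ge0$, and let $\zeta$ be an independent standard normal variable.
\begin{enumerate}
\item[(i)] If $\Pr(R\zeta>\tau)\to\bPhi(\tau)$ for all $\tau\in J$, then $R\to1$ in probability.
\item[(ii)] If $R\to1$ in probability and $\Pr(U+R\zeta>\sqrt2\tau)\to\bPhi(\tau)$ for all $\tau\in J$, then $U$ converges in law to $\mathcal N(0,1)$.
\end{enumerate}
\end{lemma}

Given $Y$, the variable $\ip gY$ is centered normal with variance $|Y|^2$. Lemmas \ref{lem:transfer}, \ref{lem:flat} and \ref{lem:window}(i), applied to $w=g$, therefore give
\begin{equation}\label{eq:shell}
|Y|\to1\quad\text{in $\hP$-probability.}
\end{equation}
This is a form of the familiar connection between Gaussian projections and thin shells \citep{sudakov1978,diaconis1984}.

\subsection{Means and Covariances of the Components}

We now build two random constraints from the $K$ component means of $Y$. The true law barely distinguishes them, while $\hP$ does so unless those means are negligible. The argument is in the spirit of fooling-function lower bounds for quadrature \citep{novak2010}. It must also handle arbitrary covariances and use only constraints with many degrees of freedom.

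\begin{proposition}\label{prop:rigid}
Under (\ref{eq:A}), the following limits hold in probability:
\[
\frac{|\nu_\iota|^2}d\to0,\qquad
\frac{\tr\Gamma_\iota}d\to1,\qquad
\frac{\|\Gamma_\iota+\nu_\iota\nu_\iota^\top-I\|_F}d\to0.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: coordinates.} Write $Q_i=\Gamma_i+\nu_i\nu_i^\top=r_iI+D_i$ with $\tr D_i=0$. The conditional mean of $Y$ under $\hP$ is $M_i=((D_i)_{jk})_{j<k}/\sqrt N$.

The assertions are invariant under rotations of $z$. After a uniformly random rotation, the sum of the squared diagonal entries of $D_i$ has expectation $2\|D_i\|_F^2/(d+2)$. By Markov's inequality, we can fix a rotation for which this sum is at most $\frac12\|D_i\|_F^2$ on indices of total weight at least $1-4/d$. For these indices,
\begin{equation}\label{eq:rot}
\|D_i\|_F^2\le4N|M_i|^2.
\end{equation}

\emph{Step 2: two random constraints.} Replacing $K$ by $\max\{K,N\}$ preserves (\ref{eq:A}), so assume $K\ge N$. Then $\varepsilon+1/d=o(\sqrt{N/K})$. Choose $\delta\to0$ so slowly that
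\[
\eta:=\delta\sqrt{N/K}\quad\text{satisfies}\quad\varepsilon+1/d=o(\eta).
\]
In the space of symmetric $N\times N$ matrices, let $\Pi$ be the orthogonal projection onto the span of the matrices $M_iM_i^\top$. Its rank is at most $K$. For independent standard Gaussian vectors $v,g\in\R^N$, define
\[
\Omega=\Pi(vv^\top-I),\qquad w^\pm=v+(I+\eta\Omega_\pm)^{1/2}g.
\]
Here $\Omega=\Omega_+-\Omega_-$ is the spectral decomposition into positive and negative parts, and we write $|\Omega|=\Omega_++\Omega_-$.

For a symmetric matrix $U$, the variable $v^\top Uv-\tr U$ has mean zero and variance $2\|U\|_F^2$. Hence $E\|\Omega\|_F^2\le2K$. Also, $\|\Omega\|_F$ is the maximum of $v^\top Uv-\tr U$ over the unit ball of the range of $\Pi$. Its gradient in $v$ thus has norm at most $2|v|$, and its variance is at most $4N$ by Poincar\'e's inequality. By Chebyshev's inequality, the event
\[
\eta\|\Omega\|_F\le\delta^{1/3}\sqrt N,\quad\text{that is,}\quad\|\Omega\|_F\le\delta^{-2/3}\sqrt K,
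\]
fails with probability $O(\delta^{4/3}N/K)=o(\eta)$. On this event, each of the matrices $S=I+\eta\Omega_\pm$ and $S=I+\eta|\Omega|$ satisfies $\|S\|_F^2\le4N$ and $1\le\tr S/N\le1+\delta^{1/3}$.

Apply Lemmas \ref{lem:transfer}, \ref{lem:flat} and \ref{lem:window}(i) to $w=(I+\eta|\Omega|)^{1/2}g$. They show that $|Y|^2+\eta Y^\top|\Omega|Y\to1$ in probability under both laws. Since $|Y|\to1$ as well,
\begin{equation}\label{eq:small}
\eta Y^\top|\Omega|Y\to0\quad\text{in probability under $P$ and under $\hP$.}
\end{equation}

Fix $\tau\in J$ with $\psi(\tau)\ne0$, where $\psi(u)=(u^3-3u)\phi(u)/8$. Put $t=\sqrt2\tau$ and
\[
T(y)=\Pr(\ip{w^+}y>t)-\Pr(\ip{w^-}y>t).
\]
Lemmas \ref{lem:transfer} and \ref{lem:flat}, applied to $w^\pm$ with $\sigma=\sqrt2$, give
\begin{equation}\label{eq:Tclose}
|\hE T(Y)-ET(Y)|=o(\eta).
\end{equation}

\emph{Step 3: expansion of $T$.} Fix $y\ne0$, and put $\theta=y/|y|$ and $\Psi(a,s)=\Phi((a-t)/\sqrt s)$. Integrating over $g$ gives
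\[
T(y)=E_v\Big[\Psi\big(\ip vy,|y|^2+\eta y^\top\Omega_+y\big)-\Psi\big(\ip vy,|y|^2+\eta y^\top\Omega_-y\big)\Big].
\]
We have $|\partial_s\Psi|\le C/s$ and $|\partial_s^2\Psi|\le C/s^2$. So, for $s\ge s_0>0$,
\[
|\partial_s\Psi(a,s)-\partial_s\Psi(a,s_0)|\le\frac C{s_0}\min\Big\{1,\frac{s-s_0}{s_0}\Big\}.
\]
The mean value theorem now yields
\begin{equation}\label{eq:mvt}
\left|\frac{T(y)}\eta-E_v\big[y^\top\Omega y\ \partial_s\Psi(\ip vy,|y|^2)\big]\right|
\le CE_v\big[|\theta^\top\Omega\theta|\min\{1,\eta\theta^\top|\Omega|\theta\}\big].
\end{equation}

Let $U=\Pi(yy^\top)$. Then $y^\top\Omega y=v^\top Uv-\tr U$ and $y^\top Uy=\|U\|_F^2$. For $f=\partial_s\Psi(\cdot,|y|^2)$, Gaussian integration by parts gives
\[
E_v[(v^\top Uv-\tr U)f(\ip vy)]=\|U\|_F^2\,E_vf''(\ip vy).
\]
Since $\partial_s\Psi=\frac12\partial_a^2\Psi$, we have $E_vf''(\ip vy)=\frac12\partial_a^4\Psi(0,2|y|^2)=|y|^{-4}\psi(\tau/|y|)$. The expectation on the left of (\ref{eq:mvt}) therefore equals
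\[
\psi(\tau/|y|)\,F(y),\qquad\text{where }F(y)=\|\Pi(\theta\theta^\top)\|_F^2\in[0,1].
\]

We also have $E_v(\theta^\top\Omega\theta)^2=2F(y)\le2$. By the Cauchy--Schwarz inequality, (\ref{eq:small}) and $|Y|\to1$, the right side of (\ref{eq:mvt}) at $y=Y$ has expectation $o(1)$ under both laws. As $\psi$ is bounded and continuous and $\psi(\tau)\ne0$, (\ref{eq:Tclose}) implies
\begin{equation}\label{eq:Fclose}
\hE F(Y)-EF(Y)\to0.
\end{equation}

\emph{Step 4: the means $M_i$ are negligible.} Let $\mathcal T$ be the second moment operator of the random matrix $YY^\top$ under $P$. Its squared Hilbert--Schmidt norm is $E\ip Y{Y'}^4$, where $Y'$ is an independent copy of $Y$. The polynomial $\ip Y{Y'}$ has degree four and second moment $1/N$, so hypercontractivity bounds its fourth moment by $9^4/N^2$. Hence
\[
E\|\Pi(YY^\top)\|_F^2=\tr(\Pi\mathcal T)\le81\sqrt K/N\to0.
\]
Since $|Y|\to1$ and $F\le1$, we get $EF(Y)\to0$. By (\ref{eq:Fclose}), also $\hE F(Y)\to0$.

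Put $u_i=M_i/|M_i|$, with $u_i=0$ if $M_i=0$. The matrix $u_iu_i^\top$ lies in the range of $\Pi$, so $F(y)\ge\ip\theta{u_i}^4$. Together with (\ref{eq:shell}), this gives $\ip Y{u_\iota}\to0$ in $\hP$-probability. Given $\iota=i$, however, $\ip Y{u_i}\ge|M_i|$ with probability at least $1/2$, by symmetry. Thus $|M_\iota|\to0$, and (\ref{eq:rot}) gives $\|D_\iota\|_F/d\to0$ in probability.

\emph{Step 5: the variances.} Let $a_i=\hE(|Y|^2\mid\iota=i)$. Conditional Gaussianity gives $\hE(|Y|^4\mid\iota=i)\le3a_i^2$. For fixed $\beta>0$, put $b_i=\hP(||Y|^2-1|>\beta\mid\iota=i)$. Then
\[
|a_i-1|\le\beta+a_i\sqrt{3b_i}+b_i.
\]
By (\ref{eq:shell}), $b_\iota\to0$ in probability. As $\beta$ is arbitrary, $a_\iota\to1$ in probability.

The lifting preserves second moments. Dropping the index $i$, we therefore have
\[
a=\frac1N\sum_{j<k}\left(Q_{jj}Q_{kk}+2Q_{jk}^2-2\nu_j^2\nu_k^2\right).
\]
Here $\sum_{j<k}Q_{jj}Q_{kk}=Nr^2-\frac12\sum_jD_{jj}^2$. Also $\nu\nu^\top\preceq Q$ gives $|\nu|^2\le r+\|D\|_F$. It follows that
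\[
|a-r^2|\le(2r^2+3\|D\|_F^2)/N,
\]
so $r_\iota\to1$ in probability. The three assertions now follow from $|\nu|^2\le r+\|D\|_F$, from $\tr\Gamma=dr-|\nu|^2$, and from $Q-I=(r-1)I+D$.
\end{proof}

\section{Optimal Error with and without Condition Number Constraints}

\subsection{Error of Unconstrained GMD}

By Proposition \ref{prop:rigid}, a mixture that outperforms sampling makes $(X,Y)$ nearly symmetric under $\hP$. It therefore misses the skewness of a slightly curved constraint.

\begin{proposition}\label{prop:skew}
Assume (\ref{eq:A}) with $d=m$. If $h'\ge h$, $h'\to\infty$ and $h'=o(m)$, then $\liminf\varepsilon\sqrt{h'}\ge L_{\mathcal I}$.
\end{proposition}
\begin{proof}
Fix $\gamma\in(0,1)$ and $\tau\in J$. Put $\sigma^2=1+\gamma^2$, $t=\sigma\tau$ and $\ell=1/\sqrt{h'}$. Let $s$ be uniform on $\{-1,1\}^m$, let $B=(s_js_k)_{j<k}$, and let $g$ be an independent standard Gaussian vector in $\R^N$. Note that $Ess^\top=I$ and $EBB^\top=I$. Define
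\[
c_\pm=\ip sX\pm\frac\ell{\sqrt2}\ip BY+\gamma\ip gY.
\]

We first check the hypotheses of Lemma \ref{lem:transfer}. Let $G$ be the symmetric matrix associated with $g$. Then $c_\pm$ has
\[
b=\frac s{\sqrt m},\qquad\Lambda=\pm\ell\,\frac{ss^\top-I}{\sqrt{2N}}+\frac{\gamma G}{\sqrt N},
\]
and the first summand of $\Lambda$ has Frobenius norm $\ell$. The function $g\mapsto|Gb|$ is $\sqrt2$-Lipschitz and has second moment $m-1$. So $|Gb|\le2\sqrt m$ with probability at least $1-e^{-m/4}$. Combine this with Lemma \ref{lem:flat} for $w=g$. Outside an event of probability $O(1/m)$,
\[
\kappa_2(c_\pm)=\sigma^2+o(1),\qquad
\tr\Lambda^4\le C(\ell^4+1/m),\qquad
|\Lambda b|\le\ell+C/\sqrt m.
\]
Since $\ell\to0$ and $1/m=o(\ell^2)$, formula (\ref{eq:dof}) gives $h(c_\pm)\ge(\sigma^4-o(1))h'\ge h'$ eventually. Hence
\begin{equation}\label{eq:cpm}
|\hP(c_\pm>t)-P(c_\pm>t)|\le\varepsilon+o(\ell).
\end{equation}

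Now condition on $(X,Y)=(x,y)$ and write $\theta=y/|y|$. Integrate over $g$ and expand $\Phi$ to first order. As $E_s\ip B\theta^2=1$, the conditional probabilities of $c_+>t$ and $c_->t$ differ by
\begin{equation}\label{eq:k}
\sqrt2\,\ell\,k(x,y)+O(\ell^2/\gamma^2),\qquad
k(x,y)=\frac1\gamma E_s\left[\ip B\theta\,\phi\left(\frac{\ip sx-t}{\gamma|y|}\right)\right],
\end{equation}
uniformly in $x$ and $y\ne0$.

We have $|k|\le1/\gamma$, and the substitution $s\to-s$ shows that $k(-x,-y)=-k(x,y)$. The function $(a,r)\mapsto\phi((a-t)/(\gamma r))$ is Lipschitz on $\R\times[1/2,\infty)$. By the Cauchy--Schwarz inequality, there is then a constant $C_\gamma$, independent of the dimension, such that
\[
|k(x,y)-k(x',y')|\le C_\gamma(|x-x'|+|y-y'|)\quad\text{whenever }|y|,|y'|\ge1/2.
\]

Under $\hP$, reflect $(X,Y)$ about its conditional mean $(\nu_\iota/\sqrt m,M_\iota)$. The reflected vector has the same law as $(X,Y)$. By Proposition \ref{prop:rigid}, its distance from $(-X,-Y)$ tends to zero in probability. Using (\ref{eq:shell}), we obtain $\hE k(X,Y)=-\hE k(X,Y)+o(1)$. Thus $\hE k(X,Y)\to0$.

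Under $P$, the variable $\zeta=\ip sX$ is standard normal, and
\[
\ip BY=\frac{m\zeta^2-|z|^2}{2\sqrt N}=\frac{\zeta^2-1}{\sqrt2}+o(1)\quad\text{in probability.}
\]
The integrand defining $k$ is bounded in $L^2$, so we may pass to the limit:
\[
Ek(X,Y)\to\frac1{\sqrt2\,\gamma}E\left[(\zeta^2-1)\phi\left(\frac{\zeta-t}\gamma\right)\right]
=\frac1{\sqrt2}\frac{\partial^2}{\partial t^2}\frac{\phi(t/\sigma)}\sigma
=\frac{(\tau^2-1)\phi(\tau)}{\sqrt2\,\sigma^3}.
\]
Now (\ref{eq:cpm}) and (\ref{eq:k}) give $\liminf2\varepsilon/\ell\ge|\tau^2-1|\phi(\tau)/\sigma^3$. Let $\gamma\to0$ and take the supremum over $\tau\in J$.
\end{proof}

\begin{theorem}\label{thm:order}
There is $\omega=\omega(\mathcal I)\in(0,1)$ with the following property. For every Gaussian $p^*$ on $\R^m$, if $1\le h\le\omega m$, $1\le K\le\omega m^4$ and $\cond(\Sigma)\le q\le\infty$, then
\[
\omega\min\left\{\frac1{\sqrt h},\frac m{\sqrt K}\right\}
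\le\mathcal E(h,K,q)\le
C\min\left\{\frac1{\sqrt h},\frac m{\sqrt K}\right\}.
\]
\end{theorem}
\begin{proof}
Propositions \ref{prop:edge} and \ref{prop:samp} give the upper bound. Suppose the lower bound fails for $\omega=1/n$, for every integer $n\ge2$. Then there is a sequence of instances with
\[
1\le h\le m/n,\qquad K\le m^4/n,\qquad e_h(p)<n^{-1}\min\{h^{-1/2},m/\sqrt K\}.
\]
It satisfies (\ref{eq:A}) with $d=m$. Take $h'=h\sqrt n$. Then $h'\to\infty$, $h'=o(m)$ and $\varepsilon\sqrt{h'}\le n^{-3/4}\to0$. This contradicts Proposition \ref{prop:skew}.
\end{proof}

\begin{theorem}\label{thm:const}
If $h\to\infty$, $h=o(m)$, $K=o(m^2h)$ and $q\ge\cond(\Sigma)$, then
\[
\mathcal E(h,K,q)=\frac{L_{\mathcal I}+o(1)}{\sqrt h}.
\]
The single component $p^*$ attains this asymptotic value.
\end{theorem}
\begin{proof}
Proposition \ref{prop:edge} gives the upper bound. Choose an admissible $p$ with $e_h(p)\le\mathcal E(h,K,q)+1/h$. Then $e_h(p)=O(h^{-1/2})=o(\min\{1,m/\sqrt K\})$ and $K=o(m^3)$. So (\ref{eq:A}) holds with $d=m$, and Proposition \ref{prop:skew} applies with $h'=h$.
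\end{proof}

For example, $\mathcal I=[0.04,0.06]$ gives $L_{\mathcal I}=\phi(\sqrt3)\approx0.089$. The number of components needed for a target error $\epsilon\ge1/m$ has a jump. One component suffices when $\epsilon\ge Ch^{-1/2}$. When $\epsilon<\omega h^{-1/2}$ and $h\le\omega m$, order $m^2/\epsilon^2$ components are necessary and sufficient.

\subsection{Error of Condition Number Constrained GMD}

Let $\lambda_1(\Sigma)\ge\dots\ge\lambda_m(\Sigma)$ be the eigenvalues of $\Sigma$. In an accurate mixture, most components must be narrow in the last principal direction. A condition number constraint then makes them narrow in the other directions as well, which conflicts with Proposition \ref{prop:rigid}.

\begin{theorem}\label{thm:cond}
For each $\beta>1$ there is $\omega=\omega(\mathcal I,\beta)>0$ with the following property. Let $1\le q<\infty$, and let $d$ be the number of indices $j$ with $\lambda_j(\Sigma)\ge\beta q\lambda_m(\Sigma)$. If $1\le h\le\omega d$ and $1\le K\le\omega d^4$, then
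\[
\omega\min\left\{1,\frac d{\sqrt K}\right\}\le\mathcal E(h,K,q)\le C\min\left\{1,\frac m{\sqrt K}\right\}.
\]
In particular, if $d$ is at least a fixed fraction of $m$, the optimal error has order $\min\{1,m/\sqrt K\}$ throughout this range of $h$ and $K$.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop:samp}. Note that $d<m$. Let $z$ consist of the first $d$ standardized principal components of $\xi$, and let $z_0$ be the last one. If the lower bound fails for every $\omega=1/n$, we obtain a sequence satisfying (\ref{eq:A}) with $\cond(\Sigma_i)\le q$ for all $i$.

Consider $c=z_0+\ip gY$, with $g$ standard Gaussian in $\R^N$. Under $p^*$, the variable $z_0$ is independent of $z$. Hence $\kappa_2(c)=1+\kappa_2(c_g)$ and $\kappa_4(c)=\kappa_4(c_g)$. Lemmas \ref{lem:transfer} and \ref{lem:flat} give
\[
\hP(z_0+|Y|\zeta>\sqrt2\tau)\to\bPhi(\tau)\quad\text{for all }\tau\in J,
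\]
where $\zeta$ is an independent standard normal variable. By (\ref{eq:shell}) and Lemma \ref{lem:window}(ii), the $\hP$-law of $z_0$ converges to $\mathcal N(0,1)$.

Let $s_i^2=\operatorname{Var}_{p_i}z_0$. Whatever its mean, a normal variable of variance $s_i^2$ exceeds $t>0$ in absolute value with probability at least $\bPhi(t/s_i)$. Therefore
\[
\limsup\Pr(s_\iota^2>\sqrt\beta)\le\frac{2\bPhi(t)}{\bPhi(t\beta^{-1/4})}\quad\text{for every }t>0.
\]
Letting $t\to\infty$ shows that the left side is zero.

If $s_i^2\le\sqrt\beta$, the smallest eigenvalue of $\Sigma_i$ is at most $\sqrt\beta\,\lambda_m(\Sigma)$. The constraint then gives $\Sigma_i\preceq q\sqrt\beta\,\lambda_m(\Sigma)I$, and so $\Gamma_i\preceq\beta^{-1/2}I$. Thus $\tr\Gamma_\iota/d\le\beta^{-1/2}<1$ with probability tending to one. This contradicts Proposition \ref{prop:rigid}.
\end{proof}

As an illustration, let half of the eigenvalues of $\Sigma$ equal $10$ and the other half equal $1$, and let $h$ be a small fixed multiple of $m$. With $q=10$, one component has error of order $m^{-1/2}$. With $q=9$, the same accuracy requires order $m^3$ components. Even a sufficiently small constant error then requires order $m^2$ components.

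\section{Conclusion}

We have determined the best uniform accuracy of the componentwise normal approximation of quadratic chance constraints. Up to constants, it is attained either by one component or by sampling. Extra components give no first-order gain while $K=o(m^2h)$, and a condition number constraint that binds in many directions forfeits the benefit of the central limit theorem.

These results do not contradict those of \citet{pang2023}. Their approximation theorem allows any number of components, and their experiment on condition numbers concerns one fixed quadratic function. Our lower bounds concern a mixture that must serve a whole class of constraints. A mixture tailored to a low-dimensional family may need far fewer components.

The constants $\omega$ come from a compactness argument and are not explicit. We have not treated a single risk level in place of an interval, or $K$ beyond order $m^4$. The lower bounds are proved for a Gaussian true distribution. They therefore hold in the worst case over true mixtures, but we have not proved them for each such mixture.

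\section*{Appendix}

\subsection*{Appendix A: Proof of Proposition \ref{prop:edge}}

By the Cauchy--Schwarz inequality,
\[
\kappa_3^2\le\kappa_2\sum_j(2\lambda_j^4+9\lambda_j^2b_j^2)\le\tfrac34\kappa_4\le9/h.
\]
Let $f$ be the characteristic function of $c$, and put $f_0(u)=e^{-u^2/2}(1+\kappa_3(\mathrm iu)^3/6)$. On the imaginary axis, the fourth derivative of (\ref{eq:cgf}) has modulus at most $\kappa_4\le12/h$. Hence $f(u)=e^{-u^2/2+\chi}$, where $|\chi-\kappa_3(\mathrm iu)^3/6|\le u^4/(2h)$. For $|u|\le h^{1/6}$ we have $|\chi|\le|u|^3/\sqrt h\le1$, and therefore
\[
|f(u)-f_0(u)|\le e^{-u^2/2}(u^4+u^6)/h.
\]

Next, $\lambda_j^2\le2/\sqrt h$ for every $j$. Formula (\ref{eq:cgf}) and the inequality $\ln(1+x)\ge x/(1+x)$ give
\[
|f(u)|\le\exp\left(-\frac{u^2}{2(1+2u^2/\sqrt h)}\right)\le e^{-h^{1/3}/6}\quad\text{for }|u|\ge h^{1/6}.
\]
Thus $\int_{-h}^h|f-f_0|\,du/|u|\le C/h$. The approximating function in (\ref{eq:edge}) has derivative bounded by an absolute constant. Esseen's smoothing inequality \citep[Section XVI.3]{feller1971} then bounds the left side of (\ref{eq:edge}) by this integral plus $C/h$.

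Finally, up to a positive factor, every polynomial in the definition of $e_h$ is $c-t$ with $c$ standardized, and $\alpha_{p^*}(c-t)=\bPhi(t)$. If $\alpha(c-t)\in\mathcal I$, then (\ref{eq:edge}) places $t$ within $o(1)$ of $J$ as $h\to\infty$. Both bounds on $e_h(p^*)$ follow. \qed

\subsection*{Appendix B: Proof of Lemma \ref{lem:flat}}

Condition on a value of $v$ with $\|S\|_F^2\le4N$. Let $u=S^{1/2}g$, with associated matrix $U$, and put $s_{ij,kl}=EU_{ij}U_{kl}$. Summing over all ordered indices gives $\sum s_{ij,kl}^2=4\|S\|_F^2$. By Wick's formula and the Cauchy--Schwarz inequality,
\[
E\tr U^4=2\sum_{i,k}\Big(\sum_js_{ij,jk}\Big)^2+\sum_{i,j,k,l}s_{ij,kl}\,s_{jk,li}
\le(8d+4)\|S\|_F^2\le24d^3.
\]
The operator norm of $S$ is at most $2\sqrt N\le2d$, so the function $g\mapsto(\tr U^4)^{1/4}$ is $2\sqrt d$-Lipschitz. Its mean is at most $3d^{3/4}$. Hence it exceeds $4d^{3/4}$ with probability at most $e^{-\sqrt d/8}$. The case $S=I$ gives the same bound for the matrix associated with $v$. The triangle inequality for the Schatten $4$-norm proves the bound on $\tr W^4$.

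Next, $|w|^2=a|v|^2+2a\ip vu+|u|^2$. We have $\operatorname{Var}|v|^2=2N$ and, conditionally, $\operatorname{Var}|u|^2\le8N$. By Chebyshev's inequality, $|v|^2-N$ and $|u|^2-\tr S$ are both at most $Nd^{-1/4}$ in absolute value, outside an event of probability $O(1/d)$. When $|v|^2\le2N$, the variable $2\ip vu$ is conditionally centered normal with variance at most $16N^{3/2}$. Its absolute value exceeds $Nd^{-1/4}$ with probability at most $2e^{-\sqrt d/C}$. This proves the bound on $|w|^2$.

For large $d$ we then have $|w|^2\ge N/2$, so $h(c_w)\ge N^2/(8^4d^3)\ge d/C$. \qed

\subsection*{Appendix C: Proof of Lemma \ref{lem:window}}

It suffices to identify every subsequential weak limit, taken in $[0,\infty]$ for $R$ and in $[-\infty,\infty]$ for $U$.

(i) The variable $R\zeta$ is symmetric and has no atoms away from zero. So the assumed convergence holds on an open interval of positive values of $\tau$. On that interval, a limit $R_\infty$ satisfies $E\bPhi(\tau/R_\infty)=\bPhi(\tau)$. The entire function $\bPhi$ is bounded in the sector $|\arg\tau|<\pi/8$. Both sides are therefore analytic in this sector, and the identity extends to all $\tau>0$.

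Letting $\tau\to\infty$ shows that $R_\infty$ is finite almost surely. Thus $R_\infty\zeta$ is standard normal, which gives $ER_\infty^2=ER_\infty^4=1$. Hence $R_\infty=1$.

(ii) Since $R\to1$, replacing $R$ by $1$ changes the probabilities by $o(1)$. A limit $U_\infty$ thus satisfies $E\Phi(U_\infty-t)=\bPhi(t/\sqrt2)$ on an open interval. The function $\Phi$ is bounded on the strip $|\operatorname{Im}t|<1$, so analytic continuation extends the identity to all real $t$.

Letting $t\to\pm\infty$ shows that $U_\infty$ is finite almost surely. Then $U_\infty+\zeta\sim\mathcal N(0,2)$, and dividing characteristic functions gives $U_\infty\sim\mathcal N(0,1)$. \qed

\end{document}
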